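# Provable Differential Privacy for Whole Transformers: Private Self-Attention and Private Plain-Text Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Liang, Shi, Song and Zhang gave a differentially private (DP) data structure for one cross-attention head with bounded logits, and left self-attention open. Their guarantee protects one row of the key–value cache, whereas in a deep model one token influences every later row. We privatize the whole model. Let $\rho$ be the $\ell_2$ norm of the attention weights that a head places on private records, so $\rho\approx n^{-1/2}$ for uniform attention over $n$ records.

First, every transformer can be run on a private prompt so that the entire interaction with adaptive users is $(\epsilon,\delta)$-DP and each head makes error $\widetilde O(\rho/\sqrt\epsilon)$. The running time is polynomial in the sizes of the model, input and vocabulary. Depth, number of heads and conversation length enter the error only logarithmically, and the size of the logits does not enter.

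Second, for a causal transformer we can publish a DP *plain-text* prompt on which the *unmodified* model satisfies an analogous guarantee for every continuation. With bounded logits this takes polynomial time. For Lipschitz residual networks it gives the optimal end-to-end error $\widetilde O(1/\sqrt{\epsilon n})$. We prove lower bounds that match up to logarithms, and show that such prompts need not exist for bidirectional models.

## 1 Introduction

Language models are routinely given confidential text, such as system prompts, retrieved passages and in-context examples. Users then question the model at length, and the answers can reveal that text.

Ke, Liang, Shi, Song and Zhang [KLS+24] proposed to enforce differential privacy inside the attention module. For one cross-attention head with entries bounded by $R$, their additive error is $\widetilde O(R^{2s}r^2/(\epsilon n))$. Here $s$ is the degree of a polynomial approximation, which grows with $R^2$, and $r=\binom{2s+2d}{2s}$. They single out self-attention, and the dynamic updates it needs, as a crucial open problem.

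Three obstacles separate one head from a model.

1. After the first layer, changing one token changes all later keys and values, so protecting one row does not protect a token.
2. Splitting the privacy budget among heads gives an error polynomial in the size of the model.
3. The guarantee requires a modified attention module, which the owner of a prompt usually cannot install.

This leads to our question.

> *Can a whole transformer be run privately on a prompt, with a per-head error that barely depends on its size? Can this be done by changing only the prompt?*

**Definition 1.1 (Transformer).** A transformer has $L$ layers, each with $H$ heads of dimension $d$. Position $t$ starts in a state determined by $t$ and its token. Each head maps the current state at $t$ to $q_t,k_t\in\mathbb R^d$ and $v_t\in[-1,1]^d$, and computes
$$\mathrm{Attn}_t:=\frac{\sum_{s\in A_t}e^{\langle q_t,k_s\rangle}v_s}{\sum_{s\in A_t}e^{\langle q_t,k_s\rangle}},$$
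where $A_t\ni t$ is a public mask. The next state at $t$ is a function of the current state at $t$ and the $H$ head outputs at $t$. These position-wise maps are public and arbitrary. They may depend on the position, layer and head.

The model is *causal* if always $A_t=\{1,\dots,t\}$. It is *$R$-bounded*, for $R\ge1$, if all queries and keys have $\ell_2$ norm at most $R$.

The input is a private prompt $x\in\mathcal V^n$ followed by a user text $z$ over any alphabet. Each *record* $x_j$ is a string of $w$ tokens from a public list $\mathcal V$ of size $N$. The main case is $w=1$, where $\mathcal V$ is the vocabulary. The *output* is the list of final states at the user positions.

**Definition 1.2 (Execution, residual, concentration).** An *execution* on $(x,z)$ follows Definition 1.1, except that each head output may be replaced by any $o_t\in[-1,1]^d$. Fix a head and a position $t$, and use the queries, keys and values of this execution.

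- The *residual* is $\|o_t-\mathrm{Attn}_t\|_\infty$.
- A record is *foreign* if it does not contain $t$. Let $p_j$ be the total attention weight on record $j$. The *concentration* is $\rho:=(\sum_{j\text{ foreign}}p_j^2)^{1/2}$.

The execution is *$\kappa$-accurate* if every residual is at most $\kappa\rho$.

Bounded residuals are the guarantee one gets by installing an approximate attention routine in each head. The quantity $\rho$ is the scale of attention dropout. If each foreign weight is doubled or zeroed at random, and the values are $\pm1$, the noise has standard deviation $\rho$.

**Theorem 1.3 (Main result; informal version of Theorems 4.1, 4.3, 4.5 and 4.6).**

1. *A polynomial-time $(\epsilon,\delta)$-DP mechanism answers adaptive requests to any transformer by outputs of $\widetilde O(1/\sqrt\epsilon)$-accurate executions on the true prompt.*
2. *For a causal $R$-bounded transformer, an $(\epsilon,\delta)$-DP mechanism outputs a prompt $y\in\mathcal V^n$ with the following property. For every $z$, the exact output on $(y,z)$ is the output of an execution on $(x,z)$ with residuals at most $\kappa(\rho+\rho')$, where $\rho'$ is the concentration measured on the keys of $y$. One can take $\kappa=\widetilde O(\sqrt{d/\epsilon})$, or $\kappa=\widetilde O(e^{2R^2}/\sqrt\epsilon)$ in polynomial time.*
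3. *The factors $1/\sqrt\epsilon$ and $\sqrt{d/\epsilon}$ are optimal up to logarithms. Without causality, part 2 requires $\kappa=\Omega(\sqrt n)$.*

Our contributions are the following.

- We resolve the self-attention problem of [KLS+24] for prompts over a finite vocabulary, at any depth and temperature, including prompts that grow over time (Section 4.1).
- We construct private plain-text prompts with a worst-case guarantee for deep models, and show that causality is what makes them possible (Sections 4.2 and 4.3).
- We give a private data structure for adaptive sums with no bound on their range. Its error on each sum is a polylogarithmic multiple of the $\ell_2$ norm of the summands (Section 5).

## 2 Related Works

**Differential Privacy in Attention.** The closest work is [KLS+24]. After their factor $1/d$ is absorbed into the queries and keys, their setting is $R$-bounded in our sense. For one head and very large $n$, their $1/n$ rate is better than ours. Theorem 4.5 shows that this rate cannot survive polynomially many heads. PrivTab [ADR+26] trains a special architecture with tanh cross-attention and composes its privacy loss across layers. We take an arbitrary given softmax model.

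**Private Prompts and In-Context Learning.** One approach aggregates predictions made from disjoint examples and pays privacy for the answers it releases [WPWM24, RDP+26]. The second of these relates the aggregate to the full-context model under a bounded-interaction assumption. Another approach generates private prompts and evaluates them empirically [DDPB23, TSI+24]. We know of no earlier worst-case guarantee that relates a private prompt to a deep model's computation on the original one.

**Private Query Release.** Our data structure is a form of private multiplicative weights [HR10]. PREM [GGK+25] obtains relative error for a family of bounded queries fixed in advance. Our queries are unbounded, and each layer's queries depend on the previous layer's answers. A variance-adaptive version of [HR10] is studied in [BLB26].

Charging privacy only to the records involved in positive tests is due to [KMS21, CL23], with adaptive versions in [NT26, ATC26]. Geometrically shrinking levels appear in [GGK+25, NT26]. Our public table is an instance of the billboard idea [HHR+14]. We also use truncation in the style of [Cat12], Lepski's method [Lep91], kernel mean embeddings [GBR+12] and reconstruction attacks [DN03]. The new steps are the reduction from a deep model to sums over position–record pairs, the causal sampling argument, and a weighted potential that keeps the hypothesis a distribution over prompts.

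## 3 Preliminary

**Notations.** Throughout, $n,N\ge2$, $\epsilon\in(0,1]$ and $\delta,\beta\in(0,1/2]$. Put $\Lambda:=\ln(nN/\delta)$ and $U:=[n]\times\mathcal V$. For $f:U\to\mathbb R$, a prompt $x$ and a measure $\mu$ on $U$, write
$$x(f):=\sum_{j=1}^nf(j,x_j),\qquad \mu(f):=\sum_{u\in U}\mu(u)f(u).$$
The pairs $(j,x_j)$ are *true*, and the others are *false*. Record $j$ occupies the positions $I_j$. We give every value an extra coordinate $v_{s,0}:=1$, so that index $0$ yields the softmax denominator. The map $\mathrm{clip}$ truncates to $[-1/2,1/2]$, and $\widetilde O$ hides polylogarithmic factors in all parameters. Running times count real arithmetic operations, random samples and evaluations of position-wise maps.

**Differential Privacy Definitions.** See [DR14] for background.

**Definition 3.1 ($(\epsilon,\delta)$-DP).** Two prompts are neighbors if they differ in one record. A mechanism is $(\epsilon,\delta)$-DP if, for every adaptive user, all neighbors $x,x'$ and every set $E$ of transcripts, $\Pr_x[E]\le e^\epsilon\Pr_{x'}[E]+\delta$.

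**Definition 3.2 (Faithful prompt).** A prompt $y$ is *$\kappa$-faithful to $x$ on $z$* if some execution on $(x,z)$ has the same output as the exact run on $(y,z)$, and all its residuals are at most $\kappa(\rho+\rho')$. Here $\rho'$ is the concentration recomputed after the keys of the foreign records are replaced by their keys in the exact run on $(y,z)$.

The term $\rho'$ accounts for a token of $y$ attracting a query that nothing in $x$ attracts.

## 4 Main Results: Whole Transformers

### 4.1 Private Self-Attention

Algorithm 1 runs the model on every candidate record at once. It reads the prompt only through the procedure SUM of Section 5.3, which estimates $x(f)$.

**Algorithm 1: DPTransformer.** All layers and all requests share one copy of the data structure. On a request $z$:

1. Create a table. For each $(j,a)\in U$, it holds the initial states of the positions $I_j$ under the hypothesis $x_j=a$. It also holds the initial states of the user positions.
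2. For each layer, do the following.
   - For each head and each table state, say at position $t$ with query $q$, define for $0\le c\le d$
   $$f_c(j,a):=\mathbf 1[t\notin I_j]\sum_{s\in A_t\cap I_j}e^{\langle q,k_s(j,a)\rangle}v_{s,c}(j,a),$$
   where keys and values are computed from the table.
   - Let $Y_c$ be SUM$(f_c)$ plus the exact terms of the visible user positions and the visible positions of the state's own table entry.
   - Set coordinate $c\ge1$ of the head output to $Y_c/Y_0$, truncated to $[-1,1]$. If $Y_0\le0$, use $0$.
   - After all heads are processed, advance every table state.
3. Return the states of the user positions.

**Theorem 4.1 (Private self-attention).** *Suppose that users adaptively submit texts, and even transformers of head dimension at most $d$, whose runs contain at most $T$ triples (position, layer, head) in total. Then Algorithm 1 satisfies the following.*

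- *The whole interaction is $(\epsilon,\delta)$-DP.*
- *The running time is $\mathrm{poly}(n,N,w,d,T)$.*
- *With probability $1-\beta$, every answer is the output of a $\kappa$-accurate execution on $(x,z)$, where*
$$\kappa=O\Big(\Lambda^{5/4}\sqrt{\log(nNdT/\beta)/\epsilon}\Big).$$

**Remark 4.2 (Dynamic updates).** SUM$(f)$ reads $x_j$ only if $f(j,\cdot)\ne0$. So the records of $x$ may arrive one at a time between requests, with each request masking out those not yet received. Nothing is rebuilt, and the theorem is unchanged.

### 4.2 Private Plain-Text Prompts

**Theorem 4.3 (Private prompts).** *Fix a causal $R$-bounded transformer. Let*
$$\kappa_0:=\Lambda^{5/4}\sqrt{\log(nNwdLHR/\beta)/\epsilon},\qquad P:=\mathrm{poly}(n,N,w,d,L,H,R,\log(1/\beta)).$$
*For each item below, there is an $(\epsilon,\delta)$-DP mechanism whose output $y\in\mathcal V^n$ satisfies it with probability $1-\beta$.*

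- **(a)** *$y$ is $O(\sqrt d\,\kappa_0)$-faithful to $x$ on every $z$. The time is $(ndR)^{O(d)}P$.*
- **(b)** *$y$ is $O(e^{2R^2}\kappa_0)$-faithful to $x$ on every $z$. The time is $P$.*
- **(c)** *Given $\eta>0$ and a public sampler that draws $z$ after seeing $y$, the prompt $y$ is $O(\sqrt d\,\kappa_0)$-faithful to $x$ with probability at least $1-\eta$ over $z$. The time is polynomial in $P$, $1/\eta$ and the sampler's time.*

The prompt $y$ can be sent to a third-party service or leaked word for word, with no further privacy loss. For stable models, residuals also control the final error.

**Corollary 4.4 (End-to-end error).** *Let $w=1$, and let the model be causal and $R$-bounded. Fix a norm on states, and suppose that:*

- *the query and key maps are $C$-Lipschitz into $\ell_2$, and the value maps are $C$-Lipschitz into $\ell_\infty$;*
- *layer $\ell$ updates a state by $h\mapsto h+\alpha_\ell G_{\ell,t}(h,o)$, where $\alpha_\ell\ge0$, $o$ lists the head outputs, and $G_{\ell,t}$ is $C$-Lipschitz for $\|h\|+\|o\|_\infty$;*
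- *$C$, $R$ and $\sum_\ell\alpha_\ell$ are $O(1)$.*

*Let $y$ come from Theorem 4.3(b). With probability $1-\beta$, for every $z$, the exact outputs on $(y,z)$ and $(x,z)$ differ by $O(\kappa_0/\sqrt n)$ at each user position.*

### 4.3 Lower Bounds

In both theorems, $w=1$, $\mathcal V=\{\pm1\}$ and $\delta\le\epsilon/100$.

**Theorem 4.5 (Optimality).** *Let $n$ be a multiple of $d\lfloor1/\epsilon\rfloor$. There are a one-layer causal $\sqrt d$-bounded transformer with $O(n^2)$ heads, and $2^d$ one-token texts at which $\rho=\Theta(n^{-1/2})$, with the following property. Suppose that, with probability $0.9$, an $(\epsilon,\delta)$-DP mechanism answers all these texts by $\kappa$-accurate executions, or outputs a prompt that is $\kappa$-faithful on all of them. Then $\kappa=\Omega(\sqrt{d/\epsilon})$.*

This matches Theorem 4.3(a). For $d\ge\log n$ the instance has $\log T=\Theta(d)$, so even the factor $\sqrt{\log T}$ in Theorem 4.1 is needed. For $d=1$ it matches Corollary 4.4.

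**Theorem 4.6 (Causality is necessary).** *There are a bidirectional $O(\log n)$-bounded transformer with $L=3$, $H=n$, $d=1$, and a single text $z$, such that no $(\epsilon,\delta)$-DP mechanism outputs a $(\sqrt n/10)$-faithful prompt with probability $0.9$ for every $x$.*

## 5 Key Data Structure: DPSoftPrompt

### 5.1 Technique Overview

A state deep in the network depends on the entire prompt. However, if all earlier attention answers are public, the state at position $j$ is a public function of $x_j$ alone. Every attention numerator and denominator is then a sum $x(f)$ over the same universe $U$ of size $nN$. One multiplicative-weights hypothesis on $U$ can therefore serve all layers. It spends privacy only when it is corrected.

The hypothesis is a distribution $\mu(j,\cdot)$ over $\mathcal V$ for each $j$, which we call a soft prompt. Error proportional to $\rho$ may take about $n$ corrections, so we charge each correction only to the pairs it moves. A heavily charged pair goes to a higher level, where its weight in the potential doubles. No true pair can climb more than $O(\log(n\log N))$ levels.

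To obtain text, we sample $y$ from $\mu$. The difficulty is that the model is now tested on features that it computes from $y$ itself. In a causal model, the features of a candidate record at position $j$ depend only on $y_1,\dots,y_{j-1}$. The sampling error is therefore a martingale, however deep the model is.

### 5.2 DPSoftPrompt

Let $M$ bound the number of calls. Let $J$ be the least integer with $2^J>n\ln(eN)$, and set
$$K:=\lceil2n\ln(eN)\rceil,\qquad \mu_0:=2^{-J}/N,\qquad \Gamma:=2\ln(1/\mu_0),$$
$$\gamma:=\frac{\epsilon}{16\big(\ln(1/\delta)+\sqrt{J(\Gamma+1)\ln(1/\delta)}\big)},\qquad \tau:=\frac{\ln(2JM/\beta)}{\gamma},\qquad \Delta:=3J\tau .$$
Then $\tau\ge1$ and
$$\ln(2M/\beta)\le\Delta=O\big(\Lambda^{5/2}\log(JM/\beta)/\epsilon\big).\tag{1}$$

**Algorithm 2: DPSoftPrompt.**

INIT. For each $u\in U$, set $\mu(u)=1/N$ and $\mathrm{lev}(u)=\mathrm{load}(u)=0$.

CHECK$(g)$, for $g:U\to[-1/2,1/2]$.

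1. For each $\ell\in\{0,\dots,J-1\}$ and each sign, run the following test.
   - Set $\phi:=\pm g\cdot\mathbf 1[\mathrm{lev}=\ell]$ and $S:=x(\phi)-\mu(\phi)-2x(\phi^2)$.
   - With probability $1/(1+e^{-\gamma(S-2\tau)})$ the test *fires*. If so, call UPDATE$(\phi)$ and return FAIL.
2. Return PASS.

UPDATE$(\phi)$.

1. Set $\mu\leftarrow\mu\cdot(1+\phi)$ and $\mathrm{load}\leftarrow\mathrm{load}+\phi^2$.
2. *Promote* each $u$ with $\mathrm{load}(u)\ge\Gamma$: increase its level by one, reset its load to $0$, and set $\mu(u)=\mu_0$. If the new level is $J$, set $\mu(u)=0$ instead.
3. For each $j$, multiply every $\mu(j,a)$ by $\exp(\nu_j2^{-\mathrm{lev}(j,a)})$, where $\nu_j\in\mathbb R$ is chosen to make $\sum_a\mu(j,a)=1$.

The structure aborts if a row of $\mu$ vanishes, or on exceeding $K$ updates or $M$ calls. After an abort, the calling algorithm returns a fixed default.

**Theorem 5.1 (DPSoftPrompt).** *For adaptively chosen calls, the sequence of all test outcomes and all states $(\mu,\mathrm{lev},\mathrm{load})$ is $(\epsilon,\delta)$-DP. If at most $M$ calls are made, then with probability $1-\beta$ there is no abort, at most $K$ calls fail, and every passing call satisfies*
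$$|x(g)-\mu(g)|\le2x(g^2)+\Delta.\tag{2}$$

### 5.3 Unbounded Sums

Softmax weights have no useful a priori range. The procedure SUM$(f)$ therefore tries every relevant scale. It returns $0$ if $f\equiv0$, and otherwise works as follows.

1. Let $\Sigma:=\{2^i|f(u)|:f(u)\ne0,\ 0\le i\le\lceil\log_2n\rceil\}$.
2. For each $s\in\Sigma$, call CHECK on $g_s:=\mathrm{clip}(\sqrt\Delta f/s)$ until it passes. Then form the closed interval with center $s\,\mu(g_s)/\sqrt\Delta$ and radius $4\sqrt\Delta\,s$.
3. Intersect the intervals in decreasing order of $s$, stopping before the intersection becomes empty. Return its point of least absolute value.

**Theorem 5.2 (Self-normalized sums).** *Take $M=K+mnN(\lceil\log_2n\rceil+1)$. With probability $1-\beta$, all of $m$ adaptively chosen functions $f:U\to\mathbb R$ satisfy*
$$|\mathrm{SUM}(f)-x(f)|\le16\sqrt{\Delta\cdot x(f^2)}.$$

For a count $c$, this error is at most $\zeta c+64\Delta/\zeta$ for every $\zeta>0$ at once. So it gives an online counterpart of the relative-error estimates of [GGK+25].

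### 5.4 Predictable Statistics

**Definition 5.3.** A *predictable statistic* $f$ assigns to each $y\in\mathcal V^n$ a function $f_y:U\to\mathbb R$ such that $f_y(j,\cdot)$ depends only on $y_{<j}$.

**Algorithm 3: DPPrompt.** The parameters are integers $F,D$, and $M:=(K+1)F(2D+1)$. Repeat the following round.

1. Choose a family $\mathcal F$ of at most $F$ predictable statistics, possibly at random.
2. Using fresh randomness, draw $y_j\sim\mu(j,\cdot)$ independently for $j\in[n]$.
3. Choose a subfamily to *audit*. It may depend on $y$. Steps 1–3 do not read $x$.
4. For each audited $f$ and each $s\in\{2^{-D},2^{-D+1},\dots,2^D\}$, call CHECK$(\mathrm{clip}(\sqrt\Delta f_y/s))$. At the first failure, start a new round. If all calls pass, output $y$.

**Theorem 5.4 (Private sampling).** *Algorithm 3 is $(\epsilon,\delta)$-DP. With probability $1-2\beta$, it stops without aborting within $K+1$ rounds, and the following holds. For every $f$ audited in the last round, and every $\sigma\in[2^{-D},2^D]$ with $\sigma^2\ge x(f_y^2)+y(f_y^2)$,*
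$$|x(f_y)-y(f_y)|\le9\sqrt\Delta\,\sigma .$$

## 6 Discussion

**What happens to sharp heads?** Attention within a record, or on user tokens, adds nothing to $\rho$. A head that concentrates on one foreign record has $\rho\approx1$, and our bound for it is vacuous. This is unavoidable if the head's output is shown to the user. It is a real limitation when the head is only used internally, as previous-token heads often are. Our residuals are also not independent noise, and an unstable model can amplify them.

**Why not use long records?** Longer records make more attention exact, but $N$ grows exponentially in $w$. One layer of uniform heads can evaluate arbitrary counting queries. So, by [Ull13], Theorem 4.1 cannot hold with time polynomial in $\log N$ if one-way functions exist. Even for $w=1$, our polynomial overhead is large, and we make no claim of practicality.

**What remains open?** We do not know whether the guarantee of Theorem 4.3(a) can be achieved in polynomial time. Part (b) pays a factor exponential in $R^2$, and part (c) covers most continuations rather than all.

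## 7 Conclusion

A whole transformer can be run privately with a per-head error within polylogarithmic factors of the dropout scale, for constant $\epsilon$, and this is optimal. For causal models, it suffices to rewrite the prompt.

# Appendix

**Roadmap.** Appendix A collects elementary tools. Appendix B analyzes DPSoftPrompt. Appendix C treats sums and private self-attention. Appendix D treats plain-text prompts. Appendix E proves the lower bounds.

## A More Preliminary

### A.1 Algebraic Facts

**Fact A.1.** *For $t\ge-1/2$, $\ln(1+t)\ge t-t^2$. For all real $t$, $|t-\mathrm{clip}(t)|\le t^2/2$.*

**Fact A.2 (Ratios).** *If $Z,Z'>0$, $|Y|\le Z$, $|Y-Y'|\le E$ and $|Z-Z'|\le E$, then $|Y/Z-Y'/Z'|\le2E/Z'$.*

*Proof.* We have $Y'/Z'-Y/Z=\big((Y'-Y)-(Y/Z)(Z'-Z)\big)/Z'$. ∎

### A.2 Probability Tools

**Lemma A.3 (Charging only positive tests).** *Let $P,P'$ be laws of a bit $b$ whose log-odds differ by $\theta$. If $\lambda\ge1$ and $\lambda|\theta|\le1/4$, then*
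$$\mathbb E_{b\sim P}\big[(P(b)/P'(b))^\lambda e^{-3\lambda^2\theta^2b}\big]\le1.$$

*Proof.* Let $\pi=P(1)$, and choose the sign of $\theta$ so that $P(b)/P'(b)=e^{-\theta b}(1+\pi(e^\theta-1))$. With $t=\lambda\theta$, the expectation equals
$$\begin{aligned}(1+\pi(e^\theta-1))^\lambda\big(1+\pi(e^{-t-3t^2}-1)\big)&\le\exp\big(\pi[\lambda(e^\theta-1)+e^{-t-3t^2}-1]\big)\\&\le\exp\big(\pi[t+t^2+e^{-t-3t^2}-1]\big)\\&\le1,\end{aligned}$$
where the first step uses $1+a\le e^a$, and the second uses $e^\theta\le1+\theta+\theta^2$ and $\lambda\ge1$. The third follows from Fact A.1, since $\ln(1-t-t^2)\ge-t-t^2-(t+t^2)^2\ge-t-3t^2$. ∎

**Lemma A.4 (Causal sampling).** *Let $y_j\sim\mu(j,\cdot)$ be independent. Let $g$ be a predictable statistic with values in $[-1/2,1/2]$. Then*
$$\Pr\big[|y(g_y)-\mu(g_y)|>y(g_y^2)+\Delta\big]\le2e^{-\Delta}.$$

*Proof.* Put $m_j=\sum_a\mu(j,a)g_y(j,a)$, which depends only on $y_{<j}$. Given $y_{<j}$, the factor $(1+g_y(j,y_j))e^{-m_j}$ has mean $(1+m_j)e^{-m_j}\le1$. So the product of these factors has mean at most $1$. By Fact A.1, the product is at least $\exp(y(g_y)-y(g_y^2)-\mu(g_y))$. Apply Markov's inequality to this product, for both $g$ and $-g$. ∎

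### A.3 DP Facts

**Fact A.5 (No reconstruction).** *No $(1,0.03)$-DP mechanism on $\{\pm1\}^k$ recovers, for every input, at least $90\%$ of the bits with probability $0.9$.*

*Proof.* Take a uniform input, and let $p_i$ be the probability of an error on bit $i$. Apply privacy to both values of that bit and average. This gives $1-p_i\le ep_i+0.03$, so $p_i>1/4$. The assumed recovery would make the average of the $p_i$ at most $0.2$. ∎

## B DPSoftPrompt Algorithm

Theorem 5.1 is the combination of Lemmas B.1 and B.2.

### B.1 Privacy

**Lemma B.1.** *The test outcomes and states of Algorithm 2 are $(\epsilon,\delta)$-DP.*

*Proof.* Fix the caller's random coins. The state and the next test function $\phi$ are then determined by the earlier outcomes, so it suffices to analyze the outcomes.

Let $x,x'$ differ at record $j$, and put $u=(j,x_j)$ and $u'=(j,x'_j)$. Since $|\phi-2\phi^2|\le2|\phi|$, the log-odds of a test under $x$ and $x'$ differ by some $\theta$ with
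$$|\theta|\le2\gamma(|\phi(u)|+|\phi(u')|)\le2\gamma,\qquad\theta^2\le8\gamma^2(\phi(u)^2+\phi(u')^2).$$
A pair gathers load at most $\Gamma+1/4$ at each level below $J$, and is never tested at level $J$. Hence, on every transcript,
$$\sum_{\text{tests that fire}}\theta^2\le16\gamma^2J(\Gamma+1).$$

Set $\lambda=2\ln(1/\delta)/\epsilon\ge1$. The choice of $\gamma$ gives $2\gamma\lambda\le1/4$ and $48\lambda\gamma^2J(\Gamma+1)\le\epsilon/2$. Let $P,P'$ be the laws of the transcript. The product, over the tests, of the variables in Lemma A.3 is a supermartingale under $P$. Therefore
$$\mathbb E_P[(P/P')^\lambda]\le\exp\big(48\lambda^2\gamma^2J(\Gamma+1)\big)\le e^{\lambda\epsilon/2}.$$
Markov's inequality gives $\Pr_P[P/P'>e^\epsilon]\le e^{-\lambda\epsilon/2}=\delta$, which implies $(\epsilon,\delta)$-DP. ∎

### B.2 Accuracy

**Lemma B.2.** *With probability $1-\beta$, among the first $M$ calls there is no abort, at most $K$ calls fail, and every passing call satisfies (2).*

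*Proof.* Given the past, a test with $S<\tau$ fires with probability at most $e^{-\gamma\tau}$. A test with $S>3\tau$ stays silent with at most the same probability. There are at most $2JM$ tests, so with probability $1-\beta$ neither ever happens. Assume this from now on.

Write $W(u)=2^{\mathrm{lev}(u)}$, and define
$$\Psi:=\sum_{u\text{ false}}W(u)\mu(u)+\sum_{u\text{ true}}W(u)\big(\mu(u)-1-\ln\mu(u)+\mathrm{load}(u)\big).$$
Every term is nonnegative, and initially $\Psi=n\ln N$. We follow $\Psi$ through UPDATE for as long as no true pair has reached level $J$.

**Part 1: the multiplicative step.** If $\phi$ is supported on level $\ell$, then $\Psi$ changes by
$$\begin{aligned}2^\ell\big(\mu(\phi)-x(\ln(1+\phi))+x(\phi^2)\big)&\le2^\ell\big(\mu(\phi)-x(\phi)+2x(\phi^2)\big)\\&=-2^\ell S\le-\tau,\end{aligned}$$
where the first step follows from Fact A.1 and the last holds because the test fired.

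**Part 2: promotions.** Consider a true pair promoted from $\ell$ to $\ell+1<J$. Its old term is at least $2^\ell\Gamma$. Its new term is at most $2^{\ell+1}\ln(1/\mu_0)=2^\ell\Gamma$. So $\Psi$ does not increase.

A false pair entering a level $\ell<J$ adds at most $2^\ell\mu_0$, and one entering level $J$ adds nothing. Over the whole run, false pairs add at most $nN2^J\mu_0=n$.

**Part 3: normalization.** Let $\mu'=\mu e^{\nu_j/W}$ on row $j$. The row has exactly one true pair, so its contribution changes by
$$\sum_aW(j,a)\mu'(j,a)\big(1-e^{-\nu_j/W(j,a)}\big)-\nu_j\le\nu_j\Big(\sum_a\mu'(j,a)-1\Big)=0,$$
where we used $1-e^{-t}\le t$.

**Part 4: conclusion.** From the multiplicative step of the $i$-th update onward, $0\le\Psi\le n\ln(eN)-i\tau$. Thus $i\le K$. A true pair about to enter level $J$ would have a term of at least $2^{J-1}\Gamma\ge2^J>n\ln(eN)$, which is impossible. So true pairs stay below level $J$ and keep positive mass, and no row vanishes.

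Suppose that CHECK$(g)$ passes, and put $g_\ell=g\mathbf 1[\mathrm{lev}=\ell]$. For each $\ell<J$, the two silent tests give $|x(g_\ell)-\mu(g_\ell)|\le2x(g_\ell^2)+3\tau$. Pairs at level $J$ are false and have mass zero. Summing over $\ell$ gives (2). ∎

**Remark B.3 (Computing $\nu_j$).** An exact root is not needed. Bisection finds a $\nu_j$ between $0$ and the root whose row sum $m$ has $|m-1|\le2^{-J}/(6n)$. Then $\nu_j(m-1)\le0$, so Part 3 still applies. Dividing the row by $m$ adds at most $2^J(|m-1|+|\ln m|)\le1/(2n)$ to $\Psi$. Each update thus gains $\tau-1/2\ge1/2$, which suffices for Part 4. Apart from resets, a positive mass shrinks by a factor of at most $e^{O(2^J)}$ per update. So $|\nu_j|\le\mathrm{poly}(n,\log N)$, and $O(\log(nN))$ bisection steps suffice.

## C Private Self-Attention

### C.1 Proof of Theorem 5.2

At most $M-K$ passing calls are needed, so we may work on the event of Theorem 5.1. Put $\sigma=\sqrt{x(f^2)}$. For $s\in\Sigma$ with $s\ge\sigma$, let $\lambda=\sqrt\Delta/s$. When $g_s$ passes,
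$$|\lambda x(f)-\mu(g_s)|\le\tfrac12\lambda^2\sigma^2+2\lambda^2\sigma^2+\Delta\le4\Delta,$$
where the first step follows from Fact A.1, (2) and $|g_s|\le\lambda|f|$. Hence the interval of every scale $s\ge\sigma$ contains $x(f)$.

If $\sigma=0$, all intervals contain $x(f)=0$, and the answer is $0$.

Otherwise, $\sigma$ lies between $\max_j|f(j,x_j)|$ and $\sqrt n$ times that maximum. So some $s^*\in\Sigma$ lies in $[\sigma,2\sigma)$. The intersection stays nonempty through $s^*$. Both the answer and $x(f)$ therefore lie in the interval of $s^*$, whose length is at most $16\sqrt\Delta\,\sigma$. ∎

### C.2 Proof of Theorem 4.1

**Proof of Privacy.** The table covers every candidate $(j,a)$ and is computed from the requests and the answers of SUM. So Algorithm 1 and the users together form one adaptive caller of Algorithm 2, and Lemma B.1 applies.

**Proof of Running Time.** There are at most $m=(d+1)NT$ calls to SUM. They make at most $M=\mathrm{poly}(n,N,d,T)$ calls to CHECK, and every step takes polynomial time.

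**Proof of Error.** Keep only the true table entries $(j,x_j)$ and the user positions. They start in the correct states, and they advance by the model's rule using the head outputs assigned to them. Hence they form an execution on $(x,z)$ whose output is the answer.

Fix a head and a position in this execution. Let $Z_c$ be $x(f_c)$ plus the terms that Algorithm 1 adds exactly. Then
$$(\mathrm{Attn}_t)_c=Z_c/Z_0,\qquad\rho=\sqrt{x(f_0^2)}/Z_0.$$
Since $|f_c|\le f_0$, Theorem 5.2 gives $|Y_c-Z_c|\le E:=16\sqrt\Delta\,\rho Z_0$ for all $c$.

If $E\le Z_0/2$, Fact A.2 bounds the residual by $2E/Y_0\le4E/Z_0$, as truncation only helps. Otherwise the residual is at most $2<4E/Z_0$. So $\kappa=64\sqrt\Delta$ works, and (1) gives the stated bound. ∎

## D Private Plain-Text Prompts

### D.1 Proof of Theorem 5.4

Privacy follows from Lemma B.1. Each round except the last makes one update, so there are at most $K+1$ rounds and $M$ calls.

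In each round, condition on the past and on $\mathcal F$. Apply Lemma A.4 to all of the at most $F(2D+1)$ clipped statistics, whether audited or not. By (1), the total failure probability is at most $2Me^{-\Delta}\le\beta$. Assume that none fails, and that the event of Theorem 5.1 holds.

The last round makes no update, so its checks use the same $\mu$ from which $y$ was drawn. Take a power of two $s\in[\sigma,2\sigma)$, and let $\lambda=\sqrt\Delta/s$ and $g=\mathrm{clip}(\lambda f_y)$. Then
$$\begin{aligned}\lambda|x(f_y)-y(f_y)|&\le|x(g)-\mu(g)|+|y(g)-\mu(g)|+\tfrac12\lambda^2\sigma^2\\&\le2x(g^2)+y(g^2)+2\Delta+\tfrac12\lambda^2\sigma^2\\&\le4.5\Delta,\end{aligned}$$
where the first step follows from Fact A.1, the second from (2) and Lemma A.4, and the third from $x(g^2)+y(g^2)\le\lambda^2\sigma^2\le\Delta$. Divide by $\lambda$. ∎

### D.2 From Statistics to Executions

Fix a layer and a head of the causal model. For $s\in I_j$, let $k^y_s(j,a)$ and $v^y_s(j,a)$ be the key and value at $s$ in the exact run on $(y_{<j},a)$. For $\|q\|_2\le R$, $i\in[n]$ and $0\le c\le d$, define the predictable statistic
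$$f^{q,i,c}_y(j,a):=\mathbf 1[j\le i]\sum_{s\in I_j}e^{\langle q,k_s^y(j,a)\rangle}v^y_{s,c}(j,a).$$
Put $\sigma(q,i)^2:=x\big((f_y^{q,i,0})^2\big)+y\big((f_y^{q,i,0})^2\big)$. We have $|f^{q,i,c}_y|\le f_y^{q,i,0}$ and
$$\sqrt{2i}\,we^{-R^2}\le\sigma(q,i)\le\sqrt{2i}\,we^{R^2}.\tag{3}$$
Call $(q,i)$ *$\kappa$-good* for this head if $|x(f_y^{q,i,c})-y(f_y^{q,i,c})|\le\kappa\,\sigma(q,i)$ for all $c$.

The *relevant pairs* of $(y,z)$, for each head, are:

- $(q,j-1)$, for $j\ge2$, $a\in\mathcal V$ and each query $q$ at $I_j$ in the exact run on $(y_{<j},a)$;
- $(q,n)$, for each query $q$ at a user position in the exact run on $(y,z)$.

They can be listed without reading $x$.

**Lemma D.1 (Shadow execution).** *If all relevant pairs are $\kappa$-good, then $y$ is $2\kappa$-faithful to $x$ on $z$.*

*Proof.* Define an execution on $(x,z)$ as follows. At $I_j$, use the head outputs of the exact run on $(y_{<j},x_j)$. At user positions, use those of the exact run on $(y,z)$. A state depends only on the initial state and the head outputs at its own position. So each position has the same states as in the run that supplies its head outputs. In particular, the output equals that on $(y,z)$.

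Fix a head and a position, with query $q$ and with $i$ visible foreign records. If $i=0$, the residual is zero. Otherwise $(q,i)$ is relevant. Let $B_c$ be the contribution to coordinate $c$ from the position's own record, or from the user positions. It is the same in the execution and in the supplying run. Put
$$Z_c=B_c+x(f_y^{q,i,c}),\qquad Z'_c=B_c+y(f_y^{q,i,c}).$$
Exact attention in the execution is $Z_c/Z_0$. By causality, the supplied output is $Z'_c/Z'_0$. Also $\sigma(q,i)\le\rho Z_0+\rho'Z'_0$. Fact A.2 applies in both directions, so the residual is at most
$$\frac{2\kappa\,\sigma(q,i)}{\max(Z_0,Z'_0)}\le2\kappa(\rho+\rho').\qquad∎$$

Let $\mathcal N$ be the set of points in the radius-$R$ ball whose coordinates are multiples of $1/(nR\sqrt d)$. Then $|\mathcal N|\le(3nR^2\sqrt d)^d$. Let $\tilde q\in\mathcal N$ be $q$ with each coordinate rounded toward zero.

**Lemma D.2 (From net points to all points).** *If $(\tilde q,i)$ is $\kappa$-good, then $(q,i)$ is $(2\kappa+2)$-good.*

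*Proof.* Rounding changes each logit by at most $1/n$. Therefore $|f_y^{q,i,c}-f_y^{\tilde q,i,c}|\le(2/n)f_y^{q,i,0}$ and $\sigma(\tilde q,i)\le2\sigma(q,i)$. By Cauchy–Schwarz, rounding changes the difference $x(\cdot)-y(\cdot)$ by at most $(2/n)\sqrt{2n}\,\sigma(q,i)\le2\sigma(q,i)$. ∎

### D.3 Proof of Theorem 4.3

Each mechanism is an instance of Algorithm 3, so each is private. Take $D=\lceil\log_2(4\sqrt n\,we^{R^2})\rceil$. By (3), every $\sigma(q,i)$ lies in $[2^{-D},2^D]$. The failure probabilities below total at most $3\beta$, and we rescale $\beta$ at the end.

**Part (a).** Let $\mathcal F$ consist of $f^{q,i,c}$ for all layers, heads, $q\in\mathcal N$, $i$ and $c$. Audit the whole family. Then $F=LHn(d+1)|\mathcal N|$, and (1) gives $\sqrt\Delta=O(\sqrt d\,\kappa_0)$. By Theorem 5.4, every pair with $q\in\mathcal N$ is $9\sqrt\Delta$-good. Lemmas D.2 and D.1 give faithfulness on every $z$.

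**Part (b).** The Taylor series of the exponential gives a feature map $\psi$ into a Hilbert space with $\langle\psi(k),\psi(k')\rangle=e^{\langle k,k'\rangle}$. For a layer, a head, $i$ and $c$, define
$$\Phi_y(j,a):=\mathbf 1[j\le i]\sum_{s\in I_j}\psi(k^y_s(j,a))\,v^y_{s,c}(j,a),\qquad\Xi:=x(\Phi_y)-y(\Phi_y).$$
Then $\|\Phi_y(j,a)\|\le we^{R^2/2}$, and $f_y^{q,i,c}=\langle\psi(q),\Phi_y\rangle$.

As $y,j,a$ vary, only finitely many vectors $\Phi_y(j,a)$ occur. Let $\xi$ be a standard Gaussian vector in their span. For fixed $\xi$, the statistic $f_y=\langle\xi,\Phi_y\rangle$ is predictable. In each round, let $\mathcal F$ contain
$$m=\lceil3\ln((K+1)LHn(d+1)/\beta)\rceil$$
fresh independent copies for each layer, head, $i$ and $c$. Audit them all. By (1), $\sqrt\Delta=O(\kappa_0)$.

Since $\xi$ is independent of $y$, an implementation may draw $y$ first. It then samples the $nN$ numbers $f_y(j,a)$ from their Gaussian law. Their covariances are explicit sums of kernel values, so this takes polynomial time.

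Condition on $y$ and on the earlier rounds, and put $b=\sqrt{2i}\,we^{R^2/2}$. For each copy,
$$x(f_y)-y(f_y)\sim\mathsf N(0,\|\Xi\|^2),\qquad\mathbb E[x(f_y^2)+y(f_y^2)]\le b^2.$$
A standard Gaussian exceeds $1/2$ in absolute value with probability above $0.6$. By Markov's inequality, a copy therefore satisfies both
$$|x(f_y)-y(f_y)|\ge\|\Xi\|/2\quad\text{and}\quad x(f_y^2)+y(f_y^2)\le4b^2$$
with probability at least $0.6-1/4>1/3$. With probability $1-\beta$, such a copy exists for every round, layer, head, $i$ and $c$.

In the last round, apply Theorem 5.4 to that copy with $\sigma=2b$. This gives $\|\Xi\|\le36\sqrt\Delta\,b$. For every $q$ with $\|q\|_2\le R$,
$$|x(f_y^{q,i,c})-y(f_y^{q,i,c})|=|\langle\psi(q),\Xi\rangle|\le36\sqrt\Delta\sqrt{2i}\,we^{R^2}\le36\sqrt\Delta\,e^{2R^2}\sigma(q,i),$$
where the second step uses $\|\psi(q)\|\le e^{R^2/2}$ and the last uses (3). Lemma D.1 finishes this part.

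**Part (c).** Use the family of Part (a) without listing it. In each round, draw $\lceil\eta^{-1}\ln((K+1)/\beta)\rceil$ independent texts from the sampler. Audit the statistics of their rounded relevant pairs, each once. This takes polynomial time.

Call $z$ *bad* for $y$ if one of its rounded relevant pairs is not $9\sqrt\Delta$-good. This property depends only on $x,y,z$. If bad texts have probability above $\eta$, a round's sample misses them with probability at most $\beta/(K+1)$. So with probability $1-\beta$ this happens in no round.

By Theorem 5.4, the last sample contains no bad text. Hence bad texts have probability at most $\eta$ for the output $y$. Lemmas D.2 and D.1 apply to all other texts. ∎

### D.4 Proof of Corollary 4.4

Compare the execution given by Definition 3.2 with the exact run on $(x,z)$. For queries and keys in the radius-$R$ ball, each attention weight at position $t$ is at most $e^{2R^2}/t$. So $\rho,\rho'=O(t^{-1/2})$, and the residual at $t$ is $O(\kappa_0/\sqrt t)$.

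Let $e_s$ be the distance between the two states at position $s$ before a given layer. Interpolate linearly between the two sets of queries, keys and values. This preserves their norm bounds. With attention weights $\pi_s$ and logits $l_s$, the derivative of $\mathrm{Attn}_t$ along this path is
$$\sum_{s\le t}\pi_s\big(\dot v_s+\dot l_s(v_s-\mathrm{Attn}_t)\big),\qquad|\dot l_s|\le RC(e_t+e_s),\quad\|\dot v_s\|_\infty\le Ce_s.$$
So the two exact attention values differ by $O(e_t+t^{-1}\sum_{s\le t}e_s)$.

Let $a_\ell$ be the maximum of $\sqrt t\,e_t$ after layer $\ell$. Since $\sum_{s\le t}s^{-1/2}\le2\sqrt t$,
$$a_\ell+\kappa_0\le(1+O(\alpha_\ell))(a_{\ell-1}+\kappa_0),\qquad a_0=0.$$
Hence $a_L=O(\kappa_0)$. User positions have $t>n$, which gives the claim. ∎

## E Lower Bounds

In both constructions the keys depend only on the position, so $\rho'=\rho$.

### E.1 Proof of Theorem 4.5

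Let $r=\lfloor1/\epsilon\rfloor$ and $n=dmr$. Encode $b_1,\dots,b_d\in\{\pm1\}^m$ as a prompt by repeating each bit $r$ times. By group privacy, the mechanism is $(r\epsilon,re^{r\epsilon}\delta)$-DP, and hence $(1,0.03)$-DP, in these bits.

Let $s_1,\dots,s_H\in\{\pm1\}^m$ be a four-wise independent sample space of size $H=O(m^2)$ [ABI86]. For uniform $h$ and any $u\in\mathbb R^m$, the variable $\langle s_h,u\rangle$ has second moment $\|u\|_2^2$ and fourth moment at most $3\|u\|_2^4$. Hölder's inequality gives
$$\mathbb E_h|\langle s_h,u\rangle|\ge\|u\|_2/\sqrt3.\tag{4}$$

**The model.** In head $h$, a copy of bit $b_{g,i}$ has query $0$, the $g$-th basis vector as its key, and value $s_{h,i}b_{g,i}$ in the first coordinate. The user token is a set $B\subseteq[d]$. It has query $(\ln2)\mathbf 1_B$, key $0$ and value $0$. Its state records the $H$ head outputs. For $d=1$ and the $\ell_\infty$ norm on states, these maps extend to ones satisfying the hypotheses of Corollary 4.4.

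**The attack.** All unnormalized weights at the user position are $1$ or $2$. So the denominator $Z_B$ is public, $\rho\le2\sqrt n/Z_B$, and $\rho=\Theta(n^{-1/2})$. Under either accuracy guarantee, the attacker learns every
$$Q_{B,h}(b):=r\sum_{g=1}^d(1+\mathbf 1[g\in B])\langle s_h,b_g\rangle$$
to within $E:=4\kappa\sqrt n$. It picks any $b'$ consistent with these estimates.

Put $u_g=b_g-b'_g$, so that $|Q_{B,h}(u)|\le2E$ for all $B$ and $h$. For each $h$, take $B=\{g:\langle s_h,u_g\rangle>0\}$ and subtract the value at its complement. This gives
$$r\sum_g|\langle s_h,u_g\rangle|\le4E.$$
If $b'_g$ has $k_g$ wrong bits, then $\|u_g\|_2=2\sqrt{k_g}\ge2k_g/\sqrt m$. Averaging over $h$ and using (4),
$$\frac{\sum_gk_g}{dm}\le\frac{2\sqrt3\,E\sqrt m}{rdm}=\frac{8\sqrt3\,\kappa}{\sqrt{dr}}.$$
By Fact A.5, the right side exceeds $1/10$. Therefore $\kappa>\sqrt{dr}/140=\Omega(\sqrt{d/\epsilon})$. ∎

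### E.2 Proof of Theorem 4.6

The text $z$ is one token, at position $n+1$. Every mask is $[n+1]$ and every query is $1$. Keys and values are $0$ unless specified. Each position retains its token and whatever it stores.

1. In layer 1, head $i$ has the token at position $i$ as that position's value. The user position stores the signs $s\in\{\pm1\}^n$ of its head outputs.
2. In layer 2, head $i$ has key $2\ln n$ and value $s_i$ at the user position. Position $i$ stores the sign $s'_i$ of its output from head $i$.
3. In layer 3, one head has value $s'_i$ times the token at each position $i\le n$, and value $1$ at the user position. The final user state is $s$ together with this head's output.

The exact output on $(y,z)$ is $(y,1)$. Suppose that $y$ is $\kappa$-faithful to $x$ with $\kappa=\sqrt n/10$. The corresponding execution on $(x,z)$ has output $(y,1)$, so it has $s=y$.

In layer 2, exact attention at position $i$ is $s_in^2/(n^2+n)$. The residual is at most $2\kappa n^{-3/2}<1/2$. Hence $s'=y$.

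In layer 3, exact attention is $(1+\langle x,y\rangle)/(n+1)$, the output used is $1$, and $\rho=\sqrt n/(n+1)$. Therefore
$$n-\langle x,y\rangle\le2\kappa\sqrt n=n/5.$$
So $y$ agrees with $x$ on at least $90\%$ of the positions, which contradicts Fact A.5. ∎
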